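\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Weighted \texorpdfstring{$p$}{p}-Norm Lyapunov Functions for Hurwitz
Matrices: A Short Proof and Its Use in Dwell-Time Stabilization}
\author{Claude}
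\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Cinto, Vallarella, Haimovich and
Pellanda: for each $p\in(1,\infty)$, a real matrix is Hurwitz if and only if it
admits a weighted $p$-norm Lyapunov function with a full column rank, possibly
rectangular, weight. We obtain the weight by stacking powers of an Euler step.
The Lyapunov inequality then follows from convexity and a telescoping sum, for
all $p\in(1,\infty)$ at once, with no Jordan form, matrix measure or
interpolation theorem. We also give one proof of the three accompanying
stabilization theorems for switched affine systems that have a Hurwitz convex
combination with zero affine term. These cover unconstrained switching, space
regularization, and time regularization with a sufficiently small dwell time. The
price of the shorter proofs is that the weight may have more rows and the dwell
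time is not given in closed form.
\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorems, Switched systems, Dwell-time switching, Hybrid systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{switched} affine system is controlled by choosing, at each
instant, one of finitely many affine vector fields. The desired operating point
is typically an equilibrium of none of them, but only of a convex combination,
called the average system. If the average system is asymptotically stable, fast
switching can stabilize that point \cite{bolzern}. When switches must be
separated by a dwell time, one asks instead for convergence to a small
neighborhood of it.

Albea \emph{et al.} \cite{albea} achieve this by selecting the mode along which a
quadratic Lyapunov function of the average system decreases fastest. The same
rule can fail for polytopic functions \cite{cinto24}. Cinto, Vallarella,
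Haimovich and Pellanda \cite{source} therefore use the differentiable functions
$\frac1p\norm{Rx}_p^p$ with $p\in(1,\infty)$. Their central result
\cite[Thm.~II.1]{source} is that a matrix is Hurwitz exactly when it admits a
Lyapunov function of this form. On that basis they extend the stabilization
theorems of \cite{albea}.

Lyapunov functions built from vector norms have a long history
\cite{kiendl,polanski}. Sums of even powers of linear forms suffice even for
exponentially stable switched linear systems \cite{blanchini99},
\cite[Cor.~3.3]{mason}, but there the exponent must be large enough and cannot be
prescribed. For an arbitrary prescribed $p$, the only proof we know is that of
\cite{source}. It reduces to the real Jordan form and treats real and complex
blocks separately. For complex blocks it combines a regular-polygon identity from
\cite{polanski}, an interpolation inequality for matrix measures \cite{perov},
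a diagonal rescaling and Young's inequality.

Our main purpose is to replace that argument by a single chain of inequalities,
displayed in \eqref{eq:chain} below. It combines two known ideas. The first is to
sum a function over finitely many steps of a trajectory. This is the
discrete-time converse construction of Geiselhart, Gielen, Lazar and Wirth
\cite{geiselhart}, who also derive polyhedral Lyapunov functions for linear
systems from finitely many steps; an integral version appears in \cite{doban}.
The second is to pass between $\dot x=Ax$ and its Euler approximation by
convexity, as in the work of Blanchini and Miani \cite{blanchinibook}. Our
observation is that together they give a Lyapunov function of exactly the
required form, for every $p$ simultaneously. No result of these works is needed
in the proof.

We also shorten the proofs of the stabilization theorems. In \cite{source} these
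are three separate arguments, which rely on a persistent-flow theorem
\cite{prieur} and on explicit estimates for the variation of the Lyapunov
derivative. Here all three follow from one compactness lemma. The lemma makes the
dynamics homogeneous by adding a constant state, a device used in self-triggered
control by Anta and Tabuada \cite{anta}. The switching laws themselves are those
of \cite{albea,source}.\footnote{We have consulted two versions of \cite{source}.
One asserts the existence of a pair $(R,S)$ in \eqref{eq:lyap}, and the other
allows $S$ to be prescribed. One states the time-regularization bound with a
single $\KL$ function, and the other with a family indexed by the dwell time. We
prove the stronger form in both cases.} We do not revisit the procedure in
\cite[Sec.~IV]{source} for smoothing a given polytopic function, on which none of
these theorems depends.

Section~\ref{sec:hybrid} proves the Lyapunov characterization and introduces the
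switching law. Section~\ref{sec:dwell} treats its two dwell-time versions.
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion}
contains closing comments. The Appendix gives the common proof of the
stabilization theorems.

{\small
\textbf{Notation.}
We write $\N_N\coloneqq\{1,\dots,N\}$ and $u_+\coloneqq\max\{u,0\}$. The
Euclidean distance from $z$ to a set $\setA$ is $\norm{z}_\setA$. For $S$ of full
column rank, $S^\dag\coloneqq(S^\top S)^{-1}S^\top$, so that $S^\dag S=I$.
Class $\K$ consists of the continuous, strictly increasing functions on
$[0,\infty)$ that vanish at $0$, and $\K_\infty$ of the unbounded ones. As in
\cite{goebel}, a function $\beta:[0,\infty)^2\to[0,\infty)$ is in $\KL$ if
$\beta(\rho,u)$ is nondecreasing in $\rho$, nonincreasing in $u$, and tends to
$0$ as $\rho\to0^+$ and as $u\to\infty$, the other argument being fixed.\par}

\section{Weighted \texorpdfstring{$p$}{p}-Norms and Hybrid Control}
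\label{sec:hybrid}

\subsection{Problem Statement}

The system to be controlled is
\begin{equation}\label{eq:sas}
\dot x=A_\sigma x+b_\sigma,\qquad x\in\R^n,\quad \sigma\in\N_N,
\end{equation}
and the operating point is the origin. The stabilization results use the same
hypothesis as \cite{source}.

\begin{ass}\label{ass:1}
There are weights $\lambda_1,\dots,\lambda_N\ge0$ with sum $1$ such that
$A_\lambda\coloneqq\sum_k\lambda_kA_k$ is Hurwitz and $\sum_k\lambda_kb_k=0$.
\end{ass}

The first task is to find a Lyapunov function for $\dot x=A_\lambda x$. The
second is to turn it into a switching law for \eqref{eq:sas}.

\subsection{Weighted \texorpdfstring{$p$}{p}-Norm Lyapunov Functions}

For $p\in(1,\infty)$ and $R\in\R^{r\times n}$ of full column rank, let
\[
V_{R,p}(x)\coloneqq\tfrac1p\norm{Rx}_p^p .
\]
This function is convex, continuously differentiable, positive definite and
homogeneous of degree $p$. The inequality of interest is
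\begin{equation}\label{eq:lyap}
\inner{\nabla V_{R,p}(x)}{Ax}+V_{S,p}(x)\le0\qquad\forall x\in\R^n .
\end{equation}
The next theorem contains \cite[Thm.~II.1]{source}.

\begin{theorem}\label{thm:lyap}
For $A\in\R^{n\times n}$, the following are equivalent:
\begin{enumerate}[a)]
\item $A$ is Hurwitz;
\item for every full column rank $S\in\R^{s\times n}$ there is a full column rank
matrix $R$ such that \eqref{eq:lyap} holds for all $p\in(1,\infty)$;
\item \eqref{eq:lyap} holds for some $p\in(1,\infty)$ and some full column rank
matrices $R$ and $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b).
Each eigenvalue $\zeta$ of $A$ satisfies
$\abs{1+h\zeta}^2=1+2h\operatorname{Re}\zeta+h^2\abs{\zeta}^2<1$ for small $h>0$.
We can thus fix $h\in(0,\frac12]$ such that the powers of $M\coloneqq I+hA$ tend
to zero. Fix $m\ge1$ such that the absolute values of the entries of
$E\coloneqq SM^mS^\dag$ sum to at most $\frac12$. For every $p$ and $y$,
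\[
\norm{Ey}_p\le\norm{Ey}_1\le\tfrac12\norm{y}_\infty\le\tfrac12\norm{y}_p ,
\]
and $y=Sx$ gives $V_{S,p}(M^mx)\le\frac12V_{S,p}(x)$. Put
\begin{equation}\label{eq:R}
R\coloneqq\begin{bmatrix}S\\ SM\\ \vdots\\ SM^{m-1}\end{bmatrix},
\quad\text{so}\quad
V_{R,p}(x)=\sum_{i=0}^{m-1}V_{S,p}(M^ix).
\end{equation}
This matrix has full column rank because $S$ does. The convex function $V_{R,p}$
lies above its tangent plane at $x$, and $Mx-x=hAx$. Since the sums telescope,
\begin{equation}\label{eq:chain}
\begin{aligned}
h\inner{\nabla V_{R,p}(x)}{Ax}
&\le V_{R,p}(Mx)-V_{R,p}(x)\\
&=V_{S,p}(M^mx)-V_{S,p}(x)\\
&\le-\tfrac12V_{S,p}(x)\le-hV_{S,p}(x).
\end{aligned}
\end{equation}
Dividing by $h$ gives \eqref{eq:lyap}.

b) $\Rightarrow$ c). Take $S=I$.

c) $\Rightarrow$ a).
By equivalence of norms, $V_{S,p}\ge cV_{R,p}$ for some $c>0$. Then
\eqref{eq:lyap} gives $V_{R,p}(e^{tA}x)\le e^{-ct}V_{R,p}(x)$ for $t\ge0$. Hence
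$e^{tA}\to0$, and $A$ is Hurwitz.
\end{proof}

\begin{remark}
Nothing is lost in the decay rate. Let $a>0$ be such that $A+aI$ is Hurwitz, and
apply b) to $A+aI$. Since $\inner{\nabla V_{R,p}(x)}{x}=pV_{R,p}(x)$, we obtain
$\inner{\nabla V_{R,p}(x)}{Ax}\le-apV_{R,p}(x)$, and so
\[
\norm{Re^{tA}x}_p\le e^{-at}\norm{Rx}_p\qquad\forall t\ge0 .
\]
As $R$ does not depend on $p$, this bound passes to the limits $p=1$ and
$p=\infty$.
\end{remark}

\begin{remark}\label{rem:rows}
The matrix \eqref{eq:R} has $ms$ rows, which need not be economical. For a planar
matrix with eigenvalues $\zeta=-1\pm\mathrm{j}\Omega$, one has
$\abs{1+h\zeta}^2\ge\Omega^2/(1+\Omega^2)$ for every $h$. Thus $m$ is at least of
order $\Omega^2$ as $\Omega\to\infty$, whereas the polygon in \cite{source}
needs only of order $\Omega$ rows.
\end{remark}

\subsection{Hybrid Switching Law}\label{subsec:law}

From here to the end of Section~\ref{sec:dwell}, and in the Appendix, we make the
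following \emph{standing hypotheses}: Assumption~\ref{ass:1} holds,
$p\in(1,\infty)$, $\eta\in(0,1)$, and $R$, $S$ are full column rank matrices that
satisfy \eqref{eq:lyap} with $A=A_\lambda$. Theorem~\ref{thm:lyap} provides such
a pair, but any other pair is allowed.

Write $V\coloneqq V_{R,p}$ and $U\coloneqq V_{S,p}$, fix $c>0$ with $U\ge cV$,
and let
\[
g_k(x)\coloneqq\inner{\nabla V(x)}{A_kx+b_k}.
\]
The usual averaging argument \cite{albea,source} gives
\begin{equation}\label{eq:min}
\min_kg_k(x)\le\sum_k\lambda_kg_k(x)=\inner{\nabla V(x)}{A_\lambda x}\le-U(x).
\end{equation}
The closed loop $\Hy$ is the hybrid system on $\R^n\times\N_N$ given by
\begin{equation}\label{eq:H}
\begin{aligned}
&\dot x=A_\sigma x+b_\sigma,\quad\dot\sigma=0,&&(x,\sigma)\in\setC,\\
&x^+=x,\quad\sigma^+\in\argmin_kg_k(x),&&(x,\sigma)\in\setD,
\end{aligned}
\end{equation}
with
\begin{align*}
\setC&\coloneqq\{(x,\sigma):g_\sigma(x)\le-\eta U(x)\},\\
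\setD&\coloneqq\{(x,\sigma):g_\sigma(x)\ge-\eta U(x)\}.
\end{align*}
Solutions $\phi(t,j)$ are understood as in \cite{goebel}: $t$ is the elapsed time
and $j$ counts the jumps. A solution is complete if $t+j$ is unbounded on its
domain. A compact set $\setA$ is uniformly globally asymptotically stable (UGAS)
if all maximal solutions are complete and, for some $\beta\in\KL$, all solutions
satisfy
\[
\norm{\phi(t,j)}_\setA\le\beta(\norm{\phi(0,0)}_\setA,\,t+j)
\qquad\forall(t,j)\in\dom\phi .
\]
This is the $\KL$ form of the usual definition \cite[Thm.~3.40]{goebel}.

The following lemma says that, away from the origin, a freshly selected mode
stays out of $\setD$ for a time that is uniform over the unbounded state space.
The condition on $V$ is placed at the end of the time interval, which lets the
lemma serve all three switching laws.

\begin{lemma}\label{lem:theta}
There is $\theta\in\K$ with the following property. Let $k\in\N_N$ and $\ell>0$,
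and let $\psi$ solve $\dot\psi=A_k\psi+b_k$ with $g_k(\psi(0))\le-U(\psi(0))$.
If $0\le t<\theta(\ell)$ and $V(\psi(t))\ge\ell$, then
$g_k(\psi(t))<-\eta U(\psi(t))$.
\end{lemma}

\begin{proof}
For $\xi=(x,w)\in\R^n\times\R$, define
\begin{align*}
F_k(\xi)&\coloneqq\inner{\nabla V(x)}{A_kx+wb_k}+U(x),\\
Q(\xi)&\coloneqq U(x)+\abs{w}^p,\qquad
B_k\coloneqq\begin{bmatrix}A_k&b_k\\0&0\end{bmatrix}.
\end{align*}
The functions $F_k$ and $Q$ are continuous and positively homogeneous of degree
$p$, and $\{Q=1\}$ is compact. Let
\[
\omega(t)\coloneqq t+\max_{\substack{k\in\N_N,\ Q(\xi)=1\\0\le u\le t}}
\bigl(F_k(\xi)-F_k(e^{-uB_k}\xi)\bigr).
\]
The maximum vanishes at $t=0$ and is nondecreasing. It is continuous in $t$ by
uniform continuity on compact sets. Thus $\omega\in\K_\infty$, and we set
\begin{equation}\label{eq:theta}
\theta(\ell)\coloneqq\omega^{-1}\Bigl((1-\eta)\frac{c\ell}{1+c\ell}\Bigr).
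\end{equation}
Now let $y\coloneqq\psi(t)$, so that $U(y)\ge c\ell>0$. We have
$e^{-tB_k}(y,1)=(\psi(0),1)$, and $F_k\le0$ at this point. By homogeneity,
\begin{align*}
g_k(y)+U(y)&=F_k(y,1)\le\omega(t)\bigl(U(y)+1\bigr)\\
&\le\omega(t)\frac{1+c\ell}{c\ell}\,U(y)<(1-\eta)U(y).\qedhere
\end{align*}
\end{proof}

The first consequence is the stabilization theorem of \cite[Sec.~II-C]{source}.
It is proved in the Appendix, together with the two theorems of the next section.

\begin{theorem}\label{thm:ugas}
Under the standing hypotheses, $\{0\}\times\N_N$ is UGAS for $\Hy$.
\end{theorem}

\section{Practical Stabilization with a Dwell Time}\label{sec:dwell}

Near the origin, $\Hy$ may switch arbitrarily fast. We recall the two remedies
used in \cite{albea,source}. The function $\theta$ of Lemma~\ref{lem:theta}
governs both: it converts a target level into a dwell time, and its inverse
converts a dwell time into a target level.

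\subsection{Space Regularization}

For $\varepsilon\ge0$, let
$\setA_\varepsilon\coloneqq\{(x,\sigma):V(x)\le\varepsilon\}$. The system
$\Hy_\varepsilon$ is \eqref{eq:H} with flow and jump sets
\[
\setC_\varepsilon\coloneqq\setC\cup\setA_\varepsilon,\qquad
\setD_\varepsilon\coloneqq\{(x,\sigma)\in\setD:V(x)\ge\varepsilon\}.
\]
Since $\nabla V(0)=0$, we have $\setA_0\subset\setC$, so the case $\varepsilon=0$
is $\Hy$ itself. For $\varepsilon>0$ we recover \cite[Thm.~III.1]{source}.

\begin{theorem}\label{thm:space}
Under the standing hypotheses, for every $\varepsilon>0$:
\begin{enumerate}[a)]
\item consecutive jumps of any solution $\phi$ to $\Hy_\varepsilon$ are at least
$\theta(\varepsilon)>0$ apart, and so $t\ge(j-1)\theta(\varepsilon)$ on $\dom\phi$;
\item $\setA_\varepsilon$ is UGAS for $\Hy_\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{Time Regularization}

For $T>0$, the system $\Hy_T$ adds to \eqref{eq:H} a timer $\tau\in[0,2T]$, with
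$\dot\tau=\min\{1,2-\tau/T\}$ during flows and $\tau^+=0$ at jumps. Its flow and
jump sets are
\begin{align*}
\setC_T&\coloneqq(\setC\times[0,2T])\cup(\R^n\times\N_N\times[0,T]),\\
\setD_T&\coloneqq\setD\times[T,2T].
\end{align*}
A solution whose timer starts at $\tau_0$ cannot jump before the time
$\Delta_0\coloneqq(T-\tau_0)_+$, however poor its initial mode is.

\begin{theorem}\label{thm:time}
Under the standing hypotheses, let $T_M\coloneqq\theta(1)$. For $T\in(0,T_M)$,
let $\varepsilon(T)\coloneqq\theta^{-1}(T)$, which is positive, strictly
increasing and tends to $0$ as $T\to0^+$, and let
$\setA_T\coloneqq\setA_{\varepsilon(T)}\times[0,2T]$. There is $\beta\in\KL$ such
that, for every $T\in(0,T_M)$, every solution $\phi$ to $\Hy_T$ and all
$(t,j)\in\dom\phi$:
\begin{enumerate}[a)]
\item $\norm{\phi(t,j)}_{\setA_T}\le
\beta\bigl(\norm{\phi(0,0)}_{\setA_T}+\Delta_0,\,t+j\bigr)$;
\item consecutive jumps are at least $T$ apart, and so $t\ge(j-1)T$.
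\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Thm.~III.4]{source}, with the identity as the comparison function
applied to $\Delta_0$. The function $\beta$ constructed in \cite{source} depends
on $T$. The one constructed here depends on neither $T$ nor $\varepsilon$.
\end{remark}

\section{Example}\label{sec:example}

We apply \eqref{eq:R} with $S=I$ to the first subsystem matrix in the example of
\cite{source},
\[
A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix}.
\]
The unweighted function $V_{I,p}$ is not a Lyapunov function for $p\ge7$, because
its derivative along $\dot x=Ax$ at $x=(1,\frac34)$ equals
$\frac12-\frac{11}4(\frac34)^{p-1}>0$. With $h=\frac13$,
\[
M=\frac23\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad
M^2=\frac89\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Since $M^{24}=(\frac89)^{12}I$ and $(\frac89)^{12}<\frac14$, we may take $m=24$.
Moreover, $\norm{M^2x}_p=\frac89\norm{x}_p$, so the sum in \eqref{eq:R} is a
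positive multiple of
\[
\abs{x_1}^p+\abs{x_2}^p+\bigl(\tfrac23\bigr)^p
\bigl(\abs{x_1+x_2}^p+\abs{x_1-x_2}^p\bigr).
\]
This is therefore a Lyapunov function for every $p\in(1,\infty)$.

\section{Conclusion}\label{sec:conclusion}

Summing a $p$-th power of a norm along finitely many Euler iterates gives a
weighted $p$-norm Lyapunov function for any Hurwitz matrix. No discretization
error has to be estimated, because convexity gives it the favorable sign. Under
Assumption~\ref{ass:1}, the stabilization theorems of \cite{source} then follow
from homogeneity and compactness. The longer arguments of \cite{source} remain
useful for computation: they can give a weight with fewer rows
(Remark~\ref{rem:rows}), and they yield explicit constants, whereas
\eqref{eq:theta} involves a maximization over a compact set.

\appendix[Proof of Theorems~\ref{thm:ugas}, \ref{thm:space} and \ref{thm:time}]

Let $\phi$ be a solution either to $\Hy_\varepsilon$ with $\varepsilon\ge0$, in
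which case we set $\Delta_0\coloneqq0$, or to $\Hy_T$ with $T\in(0,T_M)$, in
which case we set $\varepsilon\coloneqq\varepsilon(T)<1$. Jumps do not change
$x$, so we may write $x(t)$.

The function $\nu\coloneqq V^{1/p}$ is a norm, and
\[
d(t)\coloneqq\bigl(\nu(x(t))-\varepsilon^{1/p}\bigr)_+
\]
is the distance in this norm from $x(t)$ to the ball $\{V\le\varepsilon\}$. It is
locally Lipschitz in $t$. By equivalence of norms, $d(t)$ and the Euclidean
distance from $\phi(t,j)$ to the target set ($\setA_\varepsilon$ or $\setA_T$)
differ by at most a factor $\kappa\ge1$ that depends only on $\nu$.

\medskip
\textit{Step 1: Spacing of the jumps.}
By \eqref{eq:min}, the mode selected at a jump satisfies the hypothesis of
Lemma~\ref{lem:theta}. The next jump requires $(x,\sigma)\in\setD$. Hence, if it
occurs at a point where $V\ge\ell>0$, it occurs at least $\theta(\ell)$ later.
Taking $\ell=\varepsilon$ proves Theorem~\ref{thm:space}\,a).
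Theorem~\ref{thm:time}\,b) holds because the timer needs time $T$ to go from $0$
to $T$.

\medskip
\textit{Step 2: Decay in ordinary time.}
We claim that $(x,\sigma)\in\setC$ at almost every $t\ge\Delta_0$ with $d(t)>0$.
For $\Hy_\varepsilon$ this follows from the definition of $\setC_\varepsilon$.
For $\Hy_T$ it follows from the definition of $\setC_T$ when $\tau>T$, and
$\tau=T$ holds at most once in each flow interval. If $\tau<T$ and
$t\ge\Delta_0$, then a jump has occurred and $\tau$ is the time since the last
one. As $T=\theta(\varepsilon)$, Lemma~\ref{lem:theta} with $\ell=\varepsilon$
proves the claim.

At these times $\dot V\le-\eta cV$, so $\dot d=\dot\nu\le-a\nu\le-ad$ with
$a\coloneqq\eta c/p$. Also $\dot d=0$ almost everywhere on $\{d=0\}$. Therefore
\begin{equation}\label{eq:mono}
e^{at}d(t)\ \text{ is nonincreasing for }t\ge\Delta_0 .
\end{equation}
It remains to cover the initial interval $[0,\Delta_0]$ for $\Hy_T$. Choose
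$L\ge1$ with $\nu(A_kx+b_k)\le L(\nu(x)+1)$ for all $k$ and $x$. Since
$\varepsilon<1$, we have $\dot d\le\nu(\dot x)\le L(d+2)$ almost everywhere, so
$d(t)\le e^{Lt}(d(0)+2Lt)$. Use this up to time $\Delta_0\le T_M$, and
\eqref{eq:mono} afterwards. With $K\coloneqq2Le^{(L+a)T_M}$, both systems satisfy
\begin{equation}\label{eq:decay}
d(t)\le K\bigl(d(0)+\Delta_0\bigr)e^{-at}.
\end{equation}

\medskip
\textit{Step 3: Decay in hybrid time.}
Let $(t,j)\in\dom\phi$ and $\delta>0$, and suppose that $d(t)>\delta$. The first
$j$ jumps take place in $[\Delta_0,t]$, where $V\ge d^p>\delta^p$ by
\eqref{eq:mono}. Step~1 gives $t\ge(j-1)\theta(\delta^p)$, and hence
\[
t\ge\gamma(\delta)\,(t+j-1)_+,\qquad
\gamma(\delta)\coloneqq\frac{\theta(\delta^p)}{1+\theta(\delta^p)}>0 .
\]
Thus, for each $\delta>0$, either $d(t)\le\delta$ or this lower bound on $t$ can
be inserted in \eqref{eq:decay}. It follows that
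$d(t)\le\beta_0\bigl(K(d(0)+\Delta_0),\,t+j\bigr)$, where
\[
\beta_0(\rho,u)\coloneqq\inf_{\delta>0}
\max\bigl\{\delta,\ \rho\,e^{-a\gamma(\delta)(u-1)_+}\bigr\}.
\]
This function is nondecreasing in $\rho$, nonincreasing in $u$, and at most
$\rho$. Its limit as $u\to\infty$ is at most $\delta$ for every $\delta>0$. So
$\beta_0\in\KL$, and $\beta(\rho,u)\coloneqq\kappa\beta_0(\kappa K\rho,u)$
provides the $\KL$ bound in all three theorems.

\medskip
\textit{Step 4: Completeness.}
Suppose that a maximal solution has a bounded domain. On its last flow interval
it solves one globally Lipschitz differential equation, so it has a limit at the
right endpoint. By maximality that endpoint belongs to the domain. If the final
state is in the jump set, the solution can jump. Otherwise it can flow further,
because the jump set is closed and its complement in the state space lies in the
flow set. Both cases contradict maximality. \hfill$\blacksquare$

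\end{document}
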